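# Tight Approximability for Regular Count-Based Global Rewards in Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit with global rewards (RMAB-G), the reward need not split across arms. We ask what an efficient policy can guarantee when the reward is fixed and the arms and discount factor are arbitrary. We answer this, up to a vanishing additive error, for every bounded reward that depends on the counts of finitely many arm outputs and is Lipschitz in the logarithms of those counts. The reward need not be monotone or submodular.

The answer is the reward's correlation gap. A pre-computed policy attains it in polynomial time when the budget is large relative to the logarithm of the effective horizon. No pre-computed policy does better. If 3SAT has no circuits of size $n^{O(\log\log n)}$ at any large input size, no efficient adaptive policy does better either. Under this assumption, a Lipschitz function of population averages admits efficient, asymptotically optimal control if and only if it is concave. The hard instances have growing state spaces and horizons.

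## 1 Introduction

Restless multi-armed bandits (RMABs) model the allocation of a limited budget among independently evolving arms. They are PSPACE-hard to solve exactly [4], but large instances can be controlled almost optimally under suitable conditions [2, 3, 18]. These guarantees require the reward to be a sum over arms.

Raman, Shi, and Fang [1] dropped this requirement and introduced RMAB-G, motivated by volunteer notification in food rescue. For a fixed monotone submodular reward, they bound the worst-case performance of two pre-computed index policies over all transitions. The ratio can be as small as $1/K$ with budget $K$, so they also propose adaptive policies. They leave open both guarantees for adaptive policies and the treatment of rewards that are not monotone or submodular.

Behind both issues lies one question: *for a given global reward, what is the best guarantee that any efficient policy can offer?* The $1-1/e$ hardness bound in [1] does not answer it, because that bound encodes a hard static problem in the reward. It says nothing about a simple reward such as the probability that some volunteer responds.

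We answer the question for regular count-based rewards, defined in Section 3. A single round with such a reward is easy to optimize, so the difficulty comes from the dynamics. The main case is a large population in which each arm has a tiny effect on the reward. One might expect averaging to make coordination easy there. We show that it does not help in the worst case.

Our contributions are:

1. We give a polynomial-time policy that attains the correlation gap of any count-based reward when the budget is large.
2. For regular rewards, we prove a matching bound for all pre-computed policies and, under a complexity assumption, for all efficient policies.
3. We show that, under this assumption, concavity is the exact condition for efficient asymptotic optimality with Lipschitz rewards of population averages.
4. For rewards that do not scale with the population, we prove NP-hardness without regularity. This gives exact ratios for the non-linear rewards studied in [1].

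## 2 Background and Notation

An instance has $N$ arms with a finite state space $\mathcal S$, actions $\{0,1\}$, transition kernels $P_i$, given initial states, and a discount factor $\gamma\in[0,1)$. In each round the planner observes all states and pulls at most $K$ arms. The arms then move independently. The reward satisfies $0\le R(\mathbf s,\mathbf a)\le1$ for all $(\mathbf s,\mathbf a)$, and the value of a policy is

$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(\mathbf s^{(t)},\mathbf a^{(t)}).$$

We write OPT for the optimal value and ALG for the value of the policy under discussion.

A policy is **pre-computed** if each arm's action depends only on the round, that arm's own history, and random bits drawn in advance. When $K<N$, requests beyond the first $K$ are refused. A policy is **efficient** if a randomized algorithm computes each action in time polynomial in the instance size, $1/(1-\gamma)$, and the round number. Efficient policies may be fully adaptive.

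For a distribution $\mu$ on $\Sigma^N$, we write $\mu^\times$ for the product of its $N$ marginals.

## 3 Defining Count-Based Global Rewards

Fix a finite set $\Sigma$ of outputs.

**Definition 1.** A function $f:\Sigma^N\to[0,1]$ is *count-based* if it depends only on the vector $c=(c_\sigma)_{\sigma\in\Sigma}$, where $c_\sigma$ is the number of coordinates equal to $\sigma$. An instance *built from $f$* has reward

$$R(\mathbf s,\mathbf a)=\sum_b\lambda_b\,f\big(o_{b,1}(s_1,a_1),\dots,o_{b,N}(s_N,a_N)\big)+\sum_iR_i(s_i,a_i).$$

Here each $o_{b,i}$ maps into $\Sigma$, the weights $\lambda_b\ge0$ sum to at most one, and $R_i\ge0$.

The table of $f$ has at most $(N+1)^{|\Sigma|}$ entries and is part of the input. Its entries are rationals of bit length polynomial in $N$. Our policy handles any number of terms. Our hard instances use one term and have $R_i=0$.

**Definition 2.** A count-based reward is *$L$-regular* if

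$$|f(c)-f(c')|\le L\sum_\sigma\Big|\ln\frac{1+c_\sigma}{1+c'_\sigma}\Big|\qquad\text{for all count vectors }c,c'.$$

Thus a small percentage change in the counts has a small effect on the reward. The following rewards are regular with $L$ independent of $N$:

- $g(c/N)$, for any fixed Lipschitz function $g$.
- Any function of the counts truncated at a fixed level, such as "at least two volunteers respond."
- Any function $\mathbb N^\Sigma\to[0,1]$ that is nondecreasing and concave in each count. Its increments are at most $1/(1+c_\sigma)$, so $L=2$ suffices.

Our results are expressed through the inequality

$$\mathbb E_{\mu^\times}f\ \ge\ \alpha\,\mathbb E_\mu f-\beta\qquad\text{for all distributions }\mu\text{ on }\Sigma^N. \tag{1}$$

It involves no states or transitions. The largest $\alpha\le1$ that works with $\beta=0$ is the *correlation gap* of $f$; some authors use the reciprocal [5]. Taking $\alpha=1$ measures additive loss instead.

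**Assumption 1.** For every constant $C$ and all sufficiently large $n$, 3SAT on formulas of size $n$ has no circuit of size $n^{C\log\log n}$.

**Theorem 1.** *Fix $\Sigma$, $L$, $\alpha\in[0,1]$ and $\beta\ge0$. Let $(f_N)$ be any sequence of $L$-regular rewards. Consider the guarantee*

$$\mathrm{ALG}\ge\alpha\,\mathrm{OPT}-\beta-o(1)\qquad(N\to\infty), \tag{2}$$

*required uniformly over instances built from $f_N$ with $K=N$.*

*(a) If $f_N$ satisfies (1) with $\beta+o(1)$ in place of $\beta$, then an efficient pre-computed policy achieves (2). It also achieves (2) for smaller budgets whenever $K/\ln\frac2{1-\gamma}\to\infty$.*

*(b) Otherwise, no pre-computed policy achieves (2), whatever its running time.*

*(c) In the case of (b), under Assumption 1, no efficient policy achieves (2). The same holds for any prescribed budgets $K=K(N)\ge1$.*

Section 4 gives the policy, and Section 5 gives the matching bounds. The appendices contain all remaining proofs.

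## 4 The Closure Policy

### 4.1 Defining the Policy

For distributions $p_1,\dots,p_N$ on $\Sigma$, let $f^+(p)$ be the maximum of $\mathbb E_\mu f$ over all $\mu$ with these marginals. This *concave closure* [6] is concave and nonnegative.

Fix a horizon $H$. Let $x_{i,t}(s,a)$ be the probability that arm $i$ is in state $s$ and takes action $a$ in round $t$. Let $p^{b,t}(x)$ be the resulting output marginals for term $b$, and define

$$\Phi(x)=(1-\gamma)\sum_{t<H}\gamma^t\Big[\sum_b\lambda_bf^+\big(p^{b,t}(x)\big)+\sum_{i,s,a}R_i(s,a)\,x_{i,t}(s,a)\Big].$$

**Definition 3. Closure policy.** Maximize $\Phi(x)$ over $x\ge0$ that match the initial states and satisfy

$$\sum_ax_{i,t+1}(s',a)=\sum_{s,a}x_{i,t}(s,a)P_i(s,a,s'),\qquad\sum_{i,s}x_{i,t}(s,1)\le K.$$

Let $x^0$ describe the policy that never pulls, and set $x'=(1-\varepsilon)x+\varepsilon x^0$. In round $t<H$, arm $i$ in state $s$ independently requests a pull with probability $x'_{i,t}(s,1)/\sum_ax'_{i,t}(s,a)$. It makes no request if the denominator is zero or if $t\ge H$.

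### 4.2 Approximation Bounds

**Theorem 2.** *Let $f$ be count-based and satisfy (1), with $\alpha\in[0,1]$ and $\beta\ge0$. Let $\varepsilon,\delta\in(0,1)$. Suppose that $K=N$ or $K\ge2\varepsilon^{-2}\ln\frac{2}{\delta(1-\gamma)}$. With $H=\lceil\ln(2/\delta)/(1-\gamma)\rceil$, the Closure policy satisfies*

$$\mathrm{ALG}\ge(1-\varepsilon)\,\alpha\,\mathrm{OPT}-\beta-\delta.$$

*For fixed $\Sigma$, it is computable in time polynomial in the instance size and $H$.*

The policy does not use $\alpha$ or $\beta$, so it meets all valid guarantees at once. It needs no regularity, indexability, or mixing. Its ingredients are standard. Our main work is to show that it cannot be improved.

## 5 Matching Bounds for RMAB-G

### 5.1 Limitations of Pre-Computed Policies

**Theorem 3.** *Fix $\Sigma$, $L$ and $\varepsilon>0$, and let $N$ be large. For every $L$-regular $f$ and every distribution $\mu$ on $\Sigma^N$, there is an instance built from $f$, with $K=N$, on which $\mathrm{OPT}\ge\mathbb E_\mu f-\varepsilon$ and every pre-computed policy has value at most $\mathbb E_{\mu^\times}f+\varepsilon$. Both $|\mathcal S|$ and $1/(1-\gamma)$ are $N^{O(\log\log N)}$.*

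Adaptivity can therefore be worth the entire correlation gap. The next theorem shows that an efficient policy cannot secure this gain in the worst case.

### 5.2 Limitations of Efficient Adaptive Policies

**Theorem 4.** *Fix $\Sigma$, $L$ and $\varepsilon>0$. There are a constant $C$ and a zero-error randomized reduction with the following properties. Its input is a 3SAT formula of size $n$, an integer $N\ge n^C$, and an explicitly listed rational distribution $\mu$ on $\Sigma^N$, of description length $|\mu|$. In expected time $n^{O(\log\log n)}\,\mathrm{poly}(N,|\mu|)$, it outputs $N$ deterministic arms, their output maps, and a discount factor. The instance size and $1/(1-\gamma)$ obey the same bound. For every $L$-regular $f$ and every $K\ge1$:*

- *if the formula is satisfiable, then $\mathrm{OPT}\ge\mathbb E_\mu f-\varepsilon$;*
- *otherwise, $\mathrm{OPT}\le\mathbb E_{\mu^\times}f+\varepsilon$.*

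By taking a disjoint union of state spaces, the arms can be made identical except for their initial states.

A natural attempt at this reduction lets each arm spell out an assignment and check one clause, while the reward encourages the arms to agree. This fails because an arm can repair its clause by changing three letters, at negligible cost. A violated constraint must force the arm to disagree with the population for almost the whole horizon, even though the arm has little memory.

We have each arm spell out the table of a multilinear polynomial instead. An arm cannot check the whole table. It can, however, check one variable at a time that the table has a consistent value at one given point. Two tables that pass this check with different values disagree almost everywhere (Appendix B). We then show that arms which agree reproduce $\mu$, while arms which rarely agree reproduce $\mu^\times$ as far as any regular reward can tell (Appendix C).

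### 5.3 Rewards That Do Not Scale With the Population

Suppose that $\Sigma$ contains a null output $\bot$, and that the reward is one fixed function $\varphi$ of the non-null counts. Then a polynomial reduction suffices, and regularity is unnecessary.

**Theorem 5.** *Let $\varphi$ be any such function with values in $[0,1]$. For every $k$, every distribution $\mu$ on $\Sigma^k$, and every $\varepsilon>0$, there is a polynomial-time reduction from 3SAT to instances with reward $\varphi$, deterministic arms, and polynomial $1/(1-\gamma)$. For every $K\ge1$, satisfiable formulas give $\mathrm{OPT}\ge\mathbb E_\mu\varphi-\varepsilon$, and unsatisfiable formulas give $\mathrm{OPT}\le\mathbb E_{\mu^\times}\varphi+\varepsilon$.*

## 6 Consequences for Specific Rewards

In this section, budgets are as in Theorem 1(a), and the reward tables are computable in polynomial time.

**Corollary 1.** *Let $f_N(c)=g(c/N)$, where $g$ is a Lipschitz function from the simplex over $\Sigma$ to $[0,1]$, not identically zero. Let $\hat g$ be its least concave majorant. Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. Up to an additive $o(1)$, the best ratio and the least additive loss that an efficient policy can guarantee are, respectively,*

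$$\inf_{y:\,\hat g(y)>0}\frac{g(y)}{\hat g(y)}\qquad\text{and}\qquad\max_y\big(\hat g(y)-g(y)\big).$$

*In particular, an efficient policy can guarantee $\mathrm{OPT}-o(1)$ if and only if $g$ is concave.*

For population averages, then, the obstacle is non-concavity rather than non-linearity. A sharply curved concave reward can be controlled almost optimally. If $y$ is the fraction of arms with a given output, the reward $\max(y,1-y)$ has best ratio $1/2$, and the reward $y^2$ admits no positive constant ratio.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Up to an additive $o(1)$, the best ratios that an efficient policy can guarantee are as follows.*

| Reward | Best ratio |
|---|---|
| Probability, with match probabilities from a fixed finite set whose maximum is $m>0$ | $(1-e^{-m})/m$ |
| Max or Subset, scaled to $[0,1]$ | $1-1/e$ |
| At least two arms contribute | $0$ |

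The first two rows are the rewards of [1], where we say that an arm contributes if it is pulled while in a designated set of states. For food rescue with match probabilities at most $0.1$, the ratio exceeds $0.95$.

## 7 Related Works

**Restless bandits.** Asymptotic optimality for separable rewards goes back to Whittle [2] and Weber and Weiss [3]. Policies based on occupancy measures avoid indexability [17] and extend to heterogeneous arms [18]. The Closure policy follows this approach. For non-separable rewards, [1] and the multi-agent work of Chen et al. [21] assume submodularity.

**Correlation gaps.** Concave closures and independent rounding come from Calinescu et al. [6] and Agrawal et al. [5]. Asadpour and Nazerzadeh [22] bound the value of adaptivity in stochastic submodular maximization in a similar way. The closest tight results for individual objectives concern static coverage with a concave counting function [8, 9]. The constant $(1-e^{-m})/m$ already appears in that setting [8]. Theorem 5 adapts the partition-system method of those papers, due to Feige [7], with rounds in the role of elements. That method keeps almost every arm silent in each round, so it does not handle population averages. Theorem 4 addresses this case.

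**Mean-field control and sampling.** Mean-field limits [19] and sampling of agents [20] simplify large populations when the individual model and discount factor are fixed. Sampling also gives approximation schemes for consensus among explicitly listed strings [16] and, in quasi-polynomial time, for free games [15]. Our reduction escapes these results because each arm describes an exponentially long list of behaviors.

**Codes and proof systems.** Checking a polynomial one variable at a time is the idea behind the sum-check protocol [12]. Extracting a labeling from short lists is standard in low-error PCPs [13]. Gupta, Guruswami, and Singhal [14] use tensor products of codes for small-space decoding of streams. We use these ideas to build arms whose permitted behaviors enforce a constraint robustly.

## 8 Limitations and Conclusion

**Limitations.** Theorem 4 is slightly superpolynomial, and we do not prove NP-hardness for population averages. The hard instances need growing state spaces and horizons, so our lower bounds do not apply to two-state arms or a fixed discount factor. Our policy guarantee does not cover small budgets. The classification also omits rewards that both scale with $N$ and are irregular, such as a sharp majority threshold.

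**Conclusion.** For regular count-based rewards and large budgets, the correlation gap determines what pre-computed policies can guarantee. Under Assumption 1, it also determines what efficient adaptive policies can guarantee. Search and adaptivity may help on particular instances, but a better worst-case guarantee must use additional structure in the arms or the horizon.

## A Proof of the Approximation Bound

**Proof of Theorem 2.**

*Running time.* Form a layered graph whose nodes in layer $i$ are the count vectors of the first $i$ arms. An arc labeled $\sigma$ adds one to $c_\sigma$. Every distribution on $\Sigma^N$ induces a unit flow, and every unit flow decomposes into paths. Hence $f^+(p)$ is the maximum expected value of $f$ at the last layer, over unit flows that put mass $p_i(\sigma)$ on the $\sigma$-arcs entering layer $i$. With one such flow for each pair $(b,t)$, Definition 3 becomes a linear program of polynomial size.

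*Relaxation.* The marginals of any policy satisfy the constraints. In each round, its joint output distribution is among those considered in the definition of $f^+$. Since $\gamma^H\le\delta/2$, the optimum satisfies $\Phi(x)\ge\mathrm{OPT}-\delta/2$. Concavity and nonnegativity give $\Phi(x')\ge(1-\varepsilon)\Phi(x)$.

*Rounding.* First suppose that all requests are granted. The arms are then independent with marginals $x'$. Apply (1) to an optimal coupling for each term and round. Since $\alpha\le1$, $R_i\ge0$ and $\sum_b\lambda_b\le1$, this process has value at least $\alpha\Phi(x')-\beta$. This proves the theorem when $K=N$.

Otherwise, the number of requests in a round of this process is a sum of independent Bernoulli variables with mean at most $(1-\varepsilon)K$. By the Chernoff bound, it exceeds $K$ with probability at most $\zeta=e^{-\varepsilon^2K/2}$. The real process coincides with this one until the first overflow. The resulting loss is at most

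$$(1-\gamma)\sum_{t\ge0}\gamma^t(t+1)\zeta=\frac{\zeta}{1-\gamma}\le\frac\delta2.\qquad\square$$

## B Proofs for Consensus Among Automata

A *trellis* of length $T$ and width $W$ over a letter set $\mathcal X$ is a layered deterministic automaton with at most $W$ nodes per layer that accepts a nonempty subset of $\mathcal X^T$. We delete nodes that lie on no accepting path, so every partial path can be completed. For words $w$ and $z$, let $\operatorname{agr}(w,z)$ be the fraction of positions where they agree.

We use the following standard form of the PCP and parallel repetition theorems.

**Label Cover [10, 11].** *For every $s>0$, there are finite sets $A,B$ and a polynomial-time map from 3SAT formulas to biregular bipartite multigraphs $(U,V,E)$ with maps $\pi_e:A\to B$, as follows. A labeling assigns elements of $A$ to $U$ and elements of $B$ to $V$. It satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $s$ of the edges.*

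Let $q$ be prime. We view a function $w:\mathbb F_q^r\to\mathbb F_q$ as a word of length $q^r$, with the first coordinate changing fastest.

**Definition 4.** For $u\in\{0,1\}^r$, we define *$u$-valid* words and their *values* recursively. When $r=0$, every single letter is valid and is its own value. When $r\ge1$, write $u=(u',u_r)$. The word $w$ is $u$-valid if there are $a_0,a_1\in\mathbb F_q$ such that, for every $x\in\mathbb F_q$, the slice $w(\cdot,x)$ is $u'$-valid with value $a_0+a_1x$. Its value is then $a_0+a_1u_r$.

**Lemma 1.** *Let $r\ge1$, $\eta\in(0,1)$ and $q\ge5r/\eta^2$. For every $u\in\{0,1\}^r$:*

*(a) The table of a multilinear polynomial $P$ is $u$-valid with value $P(u)$.*

*(b) Two $u$-valid words with different values have agreement at most $r/q$.*

*(c) For any word $z$, let $\Lambda_u(z)$ be the set of values of $u$-valid words $w$ with $\operatorname{agr}(w,z)\ge\eta$. Then $|\Lambda_u(z)|\le2/\eta$.*

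*(d) A layered automaton of width $q^{2r}$ checks $u$-validity and computes the value.*

**Proof.** (a) By induction, slice $x$ is $u'$-valid with value $P(u',x)$. This is an affine function of $x$.

(b) The affine functions of the two words differ at $u_r$, so they coincide at no more than one $x$. On every other slice the values differ, and the agreement there is at most $(r-1)/q$ by induction. The overall agreement is at most $1/q+(r-1)/q$.

(c) Suppose that there are $k=\lceil2/\eta\rceil\le3/\eta$ such words with distinct values. Apply inclusion–exclusion to the sets of positions where they agree with $z$. By (b),

$$1\ge k\eta-\binom k2\frac rq\ge2-\frac9{10},$$

which is a contradiction.

(d) At each of the $r$ levels, store the values of the first two completed slices of the current block. These determine the affine function. Check each later slice against it. When the block ends, pass its value to the next level and clear the stored values. The position in the word is known from the layer, so $2r$ field elements suffice. $\square$

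**Theorem 6.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Given a 3SAT formula of size $n$ and $N\ge n^C$, one can construct $N$ trellises in time $n^{O(\log\log n)}\,\mathrm{poly}(N)$. They have $O(\log n)$ letters, and their length and width are $n^{O(\log\log n)}$. If the formula is satisfiable, they accept a common word. Otherwise, for every word $z$ and all words $w_1,\dots,w_N$ accepted by the respective trellises,*

$$\frac1N\sum_i\operatorname{agr}(w_i,z)\le2\eta.$$

**Proof.** Take Label Cover with $s=\eta^3/8$, and choose $C$ so that $|E|\le n^C$. Identify the vertices with distinct points of $\{0,1\}^r$, where $r=O(\log n)$. Choose a prime $q=O(\log n)$ with $q\ge\max(|A|,|B|,5r/\eta^2)$, and regard $A$ and $B$ as subsets of $\mathbb F_q$.

The trellis for $e=(u,v)$ accepts the words that are both $u$-valid with some value $a\in A$ and $v$-valid with value $\pi_e(a)$. Such words exist by multilinear interpolation and Lemma 1(a). By Lemma 1(d), the width is at most $q^{4r}=n^{O(\log\log n)}$. Assign edges to the $N$ indices as evenly as possible. Each edge is used at most $2N/|E|$ times.

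If a labeling satisfies every edge, extend it to a multilinear polynomial. Every trellis accepts the table of this polynomial.

Now let the formula be unsatisfiable. Suppose that more than $\eta N$ of the words have agreement at least $\eta$ with $z$. They correspond to more than $\eta|E|/2$ edges. Each such edge $e=(u,v)$ has a label $a\in A\cap\Lambda_u(z)$ with $\pi_e(a)\in\Lambda_v(z)$.

Label each vertex independently and uniformly from the permitted labels in its list, or arbitrarily if there are none. By Lemma 1(c), each of these edges is satisfied with probability at least $\eta^2/4$. The expected satisfied fraction then exceeds $\eta^3/8$, a contradiction. So at most $\eta N$ words have agreement at least $\eta$, and the average agreement is at most $2\eta$. $\square$

## C Proofs for Converting Words into Arms

A *display* is a tuple $d=(d_1,\dots,d_N)$ of maps $\mathcal X\to\Sigma$. Suppose that we have $N$ trellises of length $T$, and lists of displays $\mathcal D_1,\dots,\mathcal D_T$ of equal length. The *score* of accepted words $w_1,\dots,w_N$ is

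$$\mathbb E_{\tau\in[T]}\ \mathbb E_{d\in\mathcal D_\tau}\ f\big(d_1(w_1(\tau)),\dots,d_N(w_N(\tau))\big),$$

where both averages are uniform.

**Lemma 2.** *From these data and $\delta\in(0,1)$, one can construct deterministic arms and a discount factor such that OPT is within $2\delta$ of the maximum score, for every $f$ and every $K\ge1$. The construction time and $1/(1-\gamma)$ are polynomial in the size of the data and $1/\delta$.*

**Proof.** Time is divided into periods of $T$ slots. An arm's state consists of a clock, a trellis node, and a held letter. The arm returns to the start of its trellis in each period.

Slot $\tau$ begins with a setup phase, in which each arm initially holds some letter permitted at its current node. The phase has one round for each pair $(i,x)\in[N]\times\mathcal X$. If arm $i$ is pulled in that round and $x$ is permitted, it holds $x$ instead. All other pulls have no effect.

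The slot then runs through $\mathcal D_\tau$. In the round for display $d$, arm $i$ outputs $d_i$ of its held letter. The list is repeated until setup takes at most a fraction $\delta$ of the slot. Finally, each arm follows its held letter to the next trellis node.

Every action sequence spells one accepted word per arm in each period. Every choice of accepted words can be spelled with $K=1$. The average reward in a period is within $\delta$ of the score of its words.

Let $T'$ be the number of rounds in a period, and set $\gamma=1-\delta/T'$. Within a period, every normalized discount weight is at least $(1-\delta)/T'$. Discounting therefore changes the period's average by at most $\delta$. The value of a run is a convex combination of these discounted averages. $\square$

We next design the displays. Consider an array over $\Sigma$ with $M$ rows and $N$ columns. Let $\nu$ be the law of a uniformly random row, and let $\bar c_\sigma=\mathbb E_\nu c_\sigma$. Call the array *$D$-balanced* if every row satisfies $c_\sigma\le D(1+\bar c_\sigma)$ for all $\sigma$.

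**Lemma 3.** *For every distribution $\mu$ on $\Sigma^N$ and $\delta\in(0,1)$, there is a $(2|\Sigma|/\delta)$-balanced array with*

$$d_{\rm TV}(\nu,\mu)\le2\delta,\qquad d_{\rm TV}(\nu^\times,\mu^\times)\le\delta.$$

*The number of rows can be any integer $M\ge N(|\operatorname{supp}\mu|+N|\Sigma|+1)/\delta$. For rational inputs, the array is computable in time polynomial in $M$ and the input size.*

**Proof.** Put $m_\sigma=\mathbb E_\mu c_\sigma$. By Markov's inequality, the tuples with $c_\sigma>|\Sigma|m_\sigma/\delta$ for some $\sigma$ have total mass at most $\delta$. Write $\mu=(1-\delta)\mu_0+\delta\mu_1$, where $\mu_0$ avoids these tuples.

The matrix of marginals of $\mu_1$ lies in

$$\Big\{y\ge0:\ \sum_\sigma y_{i\sigma}=1\ \text{ for all }i,\quad\sum_iy_{i\sigma}\le\lceil m_\sigma/\delta\rceil\ \text{ for all }\sigma\Big\}.$$

This transportation polytope has integral vertices. Decompose the matrix into at most $N|\Sigma|+1$ vertices, and replace $\mu_1$ by the corresponding distribution on tuples. This preserves all marginals and moves $\mu$ by at most $\delta$. Every tuple in the new support has $c_\sigma\le|\Sigma|m_\sigma/\delta+1$.

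Round the probabilities to multiples of $1/M$ without enlarging the support. This moves the distribution by at most $\delta/N$. It therefore moves the product distribution, and each mean count, by at most $\delta$. The resulting array has all the stated properties. $\square$

The next lemma says that rare pairwise collisions are enough to imitate independence.

**Lemma 4.** *For all $\Sigma$, $L$, $D$ and $\delta>0$, there is an integer $J\ge2$ with the following property. Take any $D$-balanced array. Take a random partition of its columns in which any two distinct columns share a part with probability at most $1/J$. Given the partition, assign uniformly random rows to the parts, $J$-wise independently. Let each column report its entry in the row assigned to its part. Then, for every $L$-regular $f$, the expected reward of the reports is within $\delta$ of $\mathbb E_{\nu^\times}f$.*

**Proof.** Suppose not, and take a sequence of counterexamples with $J\to\infty$. Pass to a subsequence along which each $\bar c_\sigma$ either tends to infinity or stays bounded. Call $\sigma$ *large* or *small* accordingly. Let $c$ be the counts of the reports, and let $c'$ be the counts under $\nu^\times$. Both have mean $\bar c$. Write $(o_1,\dots,o_N)$ for a sample from $\nu$.

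*Large outputs.* Two columns in different parts report independently. Hence

$$\operatorname{Var}c_\sigma\le\bar c_\sigma+\frac1J\sum_{j\ne j'}\nu(o_j=o_{j'}=\sigma)\le\bar c_\sigma+\frac{D^2(1+\bar c_\sigma)^2}{J}.$$

Also $\operatorname{Var}c'_\sigma\le\bar c_\sigma$. For large $\sigma$, both $c_\sigma/\bar c_\sigma$ and $c'_\sigma/\bar c_\sigma$ therefore tend to one in probability.

*Small outputs.* Fix small outputs $\sigma_1,\dots,\sigma_k$, with repetitions allowed, and let $J\ge k$. The corresponding mixed factorial moment of $c$ is a sum over tuples $\mathbf j=(j_1,\dots,j_k)$ of distinct columns. The term for $\mathbf j$ is the probability that column $j_l$ reports $\sigma_l$ for all $l$. If the random partition induces the partition $\Pi$ of $[k]$, then this event has conditional probability

$$Q_\Pi(\mathbf j)=\prod_{I\in\Pi}\nu\big(o_{j_l}=\sigma_l\text{ for all }l\in I\big).$$

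For $c'$, the partition $\Pi$ always consists of singletons. For $c$, it does so except with probability at most $k^2/J$. The two moments therefore differ by at most

$$\frac{k^2}J\sum_\Pi\sum_{\mathbf j}Q_\Pi(\mathbf j)\le\frac{k^2}J\sum_\Pi\prod_{I\in\Pi}\mathbb E_\nu\prod_{l\in I}c_{\sigma_l}\le\frac{k^{k+2}}J\prod_{l=1}^kD(1+\bar c_{\sigma_l}),$$

which tends to zero.

The corresponding factorial moment of $c'$ is at most $\prod_l\bar c_{\sigma_l}$. So, along a further subsequence, the small coordinates of $c'$ converge in law and in all moments to a vector with a finite moment generating function. By the method of moments, the small coordinates of $c$ converge to the same law. These vectors are integer-valued, so the total variation distance between their laws tends to zero.

*Combining the two.* Extend each $f$ to $[0,\infty)^\Sigma$, keeping its range in $[0,1]$ and its Lipschitz constant for the metric in Definition 2. McShane's extension followed by clipping does this. Replace every large coordinate of $c$ and $c'$ by its mean. By regularity, each expected reward changes by $o(1)$.

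The two resulting expectations apply the same $[0,1]$-valued function to the small coordinates, so they also differ by $o(1)$. This contradicts the choice of the sequence. $\square$

**Lemma 5.** *For all $\Sigma$, $L$ and $\delta\in(0,1)$, there is $\eta\in(0,1)$ such that the following holds for all large $N$. For every $\mu$ and $\mathcal X$ there is a list $\mathcal D$ of displays, of length polynomial in $N$, $|\mathcal X|$ and $|\operatorname{supp}\mu|$, such that for every $L$-regular $f$:*

*(a) If all arms hold the same letter, the average reward over $\mathcal D$ is at least $\mathbb E_\mu f-2\delta$.*

*(b) If the arms hold random letters $x_i$ with $N^{-2}\sum_{i\ne i'}\Pr(x_i=x_{i'})\le2\eta$, the expected average reward over $\mathcal D$ is at most $\mathbb E_{\mu^\times}f+2\delta$.*

*For rational $\mu$, the list can be constructed in expected polynomial time.*

**Proof.** Take the array $(o_{m,j})$ from Lemma 3, with $M\ge|\mathcal X|$ a power of two. Take $J$ from Lemma 4 with $D=2|\Sigma|/\delta$, and put $\eta=1/(8J)$. Index the rows by $\mathbb F_M$, and regard $\mathcal X$ as a subset of $\mathbb F_M$.

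Choose a list of $N^3$ permutations of $[N]$ such that a uniformly random member $\rho$ satisfies

$$\Pr\big(\rho(i)=j,\ \rho(i')=j'\big)\le4/N^2\qquad\text{whenever }i\ne i'\text{ and }j\ne j'.$$

By the Chernoff bound, independent random permutations fail this condition with probability at most $N^4e^{-N/3}$. The condition can be checked in polynomial time, so we resample until it holds.

The list $\mathcal D$ has one display for each $\rho$ and each polynomial $\omega$ over $\mathbb F_M$ of degree less than $J$:

$$d_i(x)=o_{\omega(x),\,\rho(i)}.$$

Its length is $N^3M^J$. The values $\omega(x)$ are uniform and $J$-wise independent across letters.

In case (a), the outputs are a permutation of a uniformly random row. Since $f$ is count-based, the average reward is $\mathbb E_\nu f\ge\mathbb E_\mu f-2\delta$.

In case (b), put columns $\rho(i)$ and $\rho(i')$ in the same part when $x_i=x_{i'}$. Any two distinct columns share a part with probability at most

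$$\frac4{N^2}\sum_{i\ne i'}\Pr(x_i=x_{i'})\le8\eta=\frac1J.$$

By Lemma 4, the expected reward is at most $\mathbb E_{\nu^\times}f+\delta\le\mathbb E_{\mu^\times}f+2\delta$. $\square$

## D Proofs of the Matching Bounds

We may assume that $\varepsilon$ is rational and less than one. Throughout this appendix, $\delta=\varepsilon/4$.

**Proof of Theorem 3.** Replace $\mu$ by a basic optimal solution of the linear program that maximizes $\mathbb E_\mu f$ with the same marginals. Its support has size at most $N|\Sigma|$. Take $\eta$ from Lemma 5. Give the arms distinct addresses $u_i\in\{0,1\}^r$, where $r=\lceil\log_2N\rceil$. Choose a prime $q=O(r)$ with $q\ge5r/\eta^2$.

Use the construction of Lemma 2, with the displays of Lemma 5 in every slot and one change. Each period starts with an extra setup round, in which arm $i$ draws a fresh uniform $\theta_i\in\mathbb F_q$. During that period, it uses the trellis of $u_i$-valid words with value $\theta_i$. The size bounds follow from Lemma 1(d).

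An adaptive planner observes all the $\theta_i$ and chooses a multilinear polynomial $P$ with $P(u_i)=\theta_i$. Every arm then spells the table of $P$. By Lemma 5(a), this earns at least $\mathbb E_\mu f-4\delta$.

For a pre-computed policy, condition on the bits drawn in advance. The arms are then independent. Fix a period and arms $i\ne i'$, and condition on the word $z$ of arm $i'$. By Lemma 1(c),

$$\Pr\big(\theta_i\in\Lambda_{u_i}(z)\big)\le\frac2{\eta q}\le\eta.$$

Outside this event, the word of arm $i$ has agreement less than $\eta$ with $z$. Hence $\mathbb E\operatorname{agr}(w_i,w_{i'})\le2\eta$. Apply Lemma 5(b) to the letters in a uniformly random slot. The expected score in each period is at most $\mathbb E_{\mu^\times}f+2\delta$, so the value is at most $\mathbb E_{\mu^\times}f+4\delta$. $\square$

**Proof of Theorem 4.** Take $\eta$ from Lemma 5 and the trellises from Theorem 6. Use the displays of Lemma 5 in every slot, and apply Lemma 2. All sizes are within the stated bound.

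If the formula is satisfiable, the common word has score at least $\mathbb E_\mu f-2\delta$. Otherwise, take any accepted words and apply Theorem 6 with $z=w_{i'}$ for each $i'$. This gives

$$\frac1{N^2}\sum_{i,i'}\operatorname{agr}(w_i,w_{i'})\le2\eta.$$

Lemma 5(b), applied to a uniformly random slot, bounds the score by $\mathbb E_{\mu^\times}f+2\delta$. In both cases, Lemma 2 adds an error of at most $2\delta$. $\square$

**Proof of Theorem 5.** Approximate $\mu$ by the row law of a constant-size array $(o_{m,j})$ with $M$ rows and $k$ columns, changing both expectations by at most $\delta$. Take Label Cover with $s=\delta/k^2$.

There is an arm for each $(j,u)\in[k]\times U$. There is a slot for each tuple $(v,e_1,\dots,e_k)$, where $v\in V$ and each $e_j$ is an edge at $v$. Arm $(j,u)$ is *active* in this slot if $u$ is the other endpoint of $e_j$. Exactly $k$ arms are active in each slot.

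The letter set is $B$. For each $a\in A$, arm $(j,u)$ accepts the word that has $\pi_{e_j}(a)$ in its active slots and a fixed letter elsewhere. This needs width at most $|A|$. Each slot has one display for each map $\omega:B\to[M]$. An active arm $(j,u)$ holding $x$ outputs $o_{\omega(x),j}$, and inactive arms output $\bot$.

A satisfying labeling makes the active arms agree in every slot. Its score is at least $\mathbb E_\mu\varphi-\delta$.

Now let the formula be unsatisfiable. Fix a label for each arm, and fix $j\ne j'$. Label $U$ using the arms $(j,u)$. Label each $v$ by choosing a random edge $e=(u,v)$ and applying $\pi_e$ to the label of arm $(j',u)$. By biregularity, the expected fraction of satisfied edges equals the probability that the active arms of index $j$ and $j'$ agree in a random slot. This probability is therefore at most $s$.

In all but a fraction $k^2s=\delta$ of the slots, the active arms thus hold distinct letters, and their outputs are independent. The score is at most $\mathbb E_{\mu^\times}\varphi+2\delta$. Lemma 2 completes the proof. $\square$

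**Proof of Theorem 1.** Part (a) follows from Theorem 2, with its two error parameters tending to zero slowly enough.

If the hypothesis of (a) fails, there is $\varepsilon>0$ such that, for infinitely many $N$, some $\mu$ satisfies

$$\ell\le\alpha h-\beta-6\varepsilon,\qquad\text{where }h=\mathbb E_\mu f_N\text{ and }\ell=\mathbb E_{\mu^\times}f_N.$$

On the instance of Theorem 3, every pre-computed policy has value at most $\ell+\varepsilon\le\alpha\,\mathrm{OPT}-\beta-4\varepsilon$. This proves (b).

For (c), we may assume that $\mu$ has description length polynomial in $N$. To arrange this, pass to a basic optimal coupling, round its probabilities, and decrease $\varepsilon$ slightly. Apply Theorem 4 to formulas of size $n=\lfloor N^{1/C}\rfloor$. Suppose that an efficient policy achieves (2). Simulate it for $\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$ rounds, which omits at most $\varepsilon$ of the value.

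If the formula is satisfiable and $N$ is large, the simulated value has expectation at least

$$\alpha(h-\varepsilon)-\beta-2\varepsilon\ge\ell+3\varepsilon.$$

It therefore exceeds $\ell+2\varepsilon$ with probability at least $\varepsilon$. If the formula is unsatisfiable, every run has value at most $\mathrm{OPT}\le\ell+\varepsilon$, because the arms are deterministic.

Amplify this test, and hard-wire the random bits, $\mu$, $K$, and the table of $f_N$. This gives circuits for 3SAT of size $n^{O(\log\log n)}$ for infinitely many $n$, contradicting Assumption 1. $\square$

## E Proofs for Specific Rewards

**Proof of Corollary 1.** For a distribution $\mu$, let $y=\mathbb E_\mu c/N$. Under $\mu^\times$ we have $\mathbb E\|c/N-y\|_1\le\sqrt{|\Sigma|/N}$, so $\mathbb E_{\mu^\times}f_N=g(y)+O(N^{-1/2})$. Jensen's inequality gives $\mathbb E_\mu f_N\le\hat g(y)$. Thus, if $g\ge\alpha\hat g-\beta$ everywhere, Theorem 1(a) applies.

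Conversely, suppose that $g(y)<\alpha\hat g(y)-\beta$ at some point $y$. The value $\hat g(y)$ is the average of $g$ over a finite mixture with mean $y$. Approximate its points and weights by rationals. For each large $N$, round these points to count vectors and choose one output tuple for each. The resulting distributions violate (1) by a fixed margin and are computable in polynomial time.

The simulation in the proof of Theorem 1(c) now needs no advice and works for all large $n$. An efficient policy achieving (2) would therefore give $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. Setting $\beta=0$ gives the best ratio, and setting $\alpha=1$ gives the least additive loss. $\square$

**Proof of Corollary 2.** For the Probability reward, let $X_i\in[0,m]$ be the match probability of arm $i$ if it contributes, and zero otherwise. The reward is $1-\prod_i(1-X_i)$. Put $z=\sum_i\mathbb EX_i$. Under independence, the expected reward is at least $1-e^{-z}$.

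Suppose that $m<1$, and let $b=-\ln(1-m)/m>1$. On $[0,m]$ we have $1-x\ge e^{-bx}$. Under any coupling, the union bound and Jensen's inequality therefore bound the expected reward by $\min(z,1-e^{-bz})$.

The ratio $(1-e^{-z})/z$ decreases in $z$. The ratio $(1-e^{-z})/(1-e^{-bz})$ increases in $z$, because $x/(e^x-1)$ is decreasing. Both equal $(1-e^{-m})/m$ at $z=m$. Using the first for $z\le m$ and the second for $z\ge m$ proves (1) with $\alpha=(1-e^{-m})/m$ and $\beta=0$. When $m=1$, use the bound $\min(z,1)$ instead.

For tightness, let one uniformly random arm among $k$ contribute with match probability $m$. The coupled value is $m$, while the independent value $1-(1-m/k)^k$ tends to $1-e^{-m}$.

Max and Subset are nonnegative combinations of indicators that some arm in a given set contributes. They also include a single such indicator as a special case. This indicator is the Probability reward with $m=1$, so both have ratio $1-1/e$.

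For the last row, let two arms contribute together with probability $p$, and let neither contribute otherwise. The coupled value is $p$ and the independent value is $p^2$. Their ratio can be made arbitrarily small.

The guarantees follow from Theorem 2. The matching bounds follow from Theorem 5 and the same simulation, which now takes polynomial time. To match the convention that only pulled arms contribute, take $K=N$ and require a pull for every non-null output in a display round. This only lets the planner suppress outputs, which cannot increase any of these monotone rewards. $\square$
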